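\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\opt}{\mathit{opt}}

\begin{document}
\title{The Complexity of Optimal Partitioning of\\ Data in Two or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jackson, Scargle and co-workers found the optimal partition of data on an interval in quadratic time, and asked whether the problem is NP-complete in higher dimensions. We show that it is, and measure how well it can be approximated. Blocks are connected, and the cost is squared error plus a penalty $\beta$ per block. For $N$ equally weighted cells with any planar adjacency graph, a polynomial algorithm finds a partition of cost $O(\sqrt{\beta N\,\opt}\,\log^{3/2}N)$, where $\opt$ is the least cost. The same bound holds without the logarithm in any dimension if cells have boundedly many neighbors. Unless P${}={}$NP, the best approximation factor has exponent exactly $1/2$ in $N$ for Voronoi cells in the plane and for voxel arrays in dimension three or more. It has exponent exactly $1$ for Voronoi cells in dimension three or more. For plane pixel arrays the exponent lies between $1/3$ and $1/2$, and it is $1$ if unequal weights are allowed.
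\end{abstract}

\section{Introduction: The Problem}

Let a box in $d$ dimensions be divided into $N$ \emph{data cells}. We have two kinds of cells in mind: the pixels or voxels of a rectangular \emph{array}, of any aspect ratio, and the \emph{Voronoi cells} of a set of sample sites. Two cells are \emph{adjacent} if their common boundary has dimension $d-1$. A \emph{block} is a set of cells that is connected in the adjacency graph, and a \emph{partition} ${\bf P}$ divides the cells into disjoint blocks.

Each cell $v$ carries a measurement $y_v$ and a weight $w_v>0$. Given a penalty $\beta>0$, the \emph{cost} of a partition is
\begin{equation}
C({\bf P})=\sum_{B\in{\bf P}}\Big[\beta+\sum_{v\in B}w_v(y_v-\bar y_B)^2\Big],
\label{cost}
\end{equation}
where $\bar y_B$ is the weighted mean over $B$. We call $w_v(y_v-\bar y_B)^2$ the \emph{error} of $v$. Up to an additive constant, $-C/2$ is the Bayesian Blocks fitness for Gaussian measurements, with a geometric prior on the number of blocks \cite{bb6}. All inputs are rational, and \emph{all weights are $1$ unless we say otherwise}.

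Write $\opt$ for the least cost. Since $\beta\le\opt$, making each cell a block is within a factor $N$ of the optimum. Define the \emph{exponent} of a class of instances as the infimum of the numbers $a$ for which some polynomial algorithm always returns a partition of cost $O(N^a)\,\opt$.

For $d=1$, Jackson, Scargle \emph{et al.} \cite{js} find the optimum in time $O(N^2)$ for every block-additive fitness. They leave open whether the problem is NP-complete for $d\ge2$. We prove that it is, already for the cost (\ref{cost}) on arrays. If P${}\ne{}$NP, the exponents are as follows.

\begin{center}
\begin{tabular}{lccc}
\hline
Data cells & $d=1$ & $d=2$ & $d\ge3$\\
\hline
Voronoi & $0$ & $1/2$ & $1$\\
Array & $0$ & in $[1/3,\,1/2]$ & $1/2$\\
Array, unequal weights & $0$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}

\noindent
The first column is \cite{js}, and the rest follows from Theorems \ref{alg}--\ref{space}. The two entries $1/2$ come from a finer law. In both cases the cost that can be guaranteed is, up to factors $N^{\epsilon}$, the geometric mean $\sqrt{\beta N\,\opt}$ of the trivial cost and the optimal cost. This holds at every polynomial order of magnitude of $\opt/\beta$.

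Scargle \cite{bb2d} approached the higher dimensional problem by merging Voronoi cells greedily. Jackson \emph{et al.} \cite{jhigh} gave a branch-and-bound method, and a quadratic algorithm for the variant in which blocks need not be connected. Other variants have been studied more fully. Several problems of partitioning into rectangles are NP-hard \cite{mps}. If the penalty is on boundary length instead of the number of blocks, graph cuts give good approximations \cite{bvz,fg}.

Closest to our lower bounds is work on disjoint connected subgraphs \cite{hpw}. Gray \emph{et al.} \cite{gray} proved a planar form of that problem NP-hard, and obtained an inapproximability factor of order $\log\log N$ for removing extrema from a terrain. Eube \emph{et al.} \cite{eube} obtained the factor $N^{1-\epsilon}$ for connected $k$-median clustering on arbitrary graphs, and our Theorem \ref{space} is a geometric reduction of that kind. See \cite{huang} for the hardness of a different region merging energy. We know of no earlier nontrivial worst-case guarantee for (\ref{cost}) on general planar cells or arrays, and of no earlier polynomial inapproximability factor for it there.

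\section{Region Growing: Finding Good Partitions}

We rescale the data so that $\beta=1$. Rounding $\beta$ to a power of $4$ first keeps the data rational and changes costs by a bounded factor.

The algorithm grows blocks outward from a small number of seeds. The difficulty is that one cell with an outlying value may be the only link between many parts of a good block, and several blocks may compete for it. We set such cells aside and decide their levels jointly.

Let $L=1+\lceil\log_2N\rceil$. The \emph{scales} are the $L$ numbers $r=1,\frac12,\frac14,\dots,r_0$, where $r_0=2^{1-L}\le1/N$. A \emph{window} of scale $r$ is an interval
\begin{equation}
[(j-1)r,\,(j+2)r),\qquad j\mbox{ an integer}.
\label{window}
\end{equation}
Every number lies in three windows of each scale. Let $W_r(v)$ be the window with $jr\le y_v<(j+1)r$. It contains all numbers within $r$ of $y_v$, and only numbers within $2r$ of $y_v$.

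Fix an integer $s\ge1$ and a set $H$ of cells, called \emph{hubs}. A \emph{patch} of a window $W$ is a connected component of $\{v\notin H: y_v\in W\}$. Patches of different windows count as different patches. A patch is \emph{rich} if it has at least $s$ cells or is adjacent to at least three hubs, and \emph{poor} otherwise. For $v\notin H$, let $T_r(v)$ be the patch of $W_r(v)$ that contains $v$.

Call $H$ \emph{$t$-complete} if, for every cell $u\notin H$ and every window $W$, the poor patches of $W$ that contain $u$ or are adjacent to $u$ have at most $t$ cells in total.

A \emph{labeling} assigns to each hub $u$ one of the data values, $\ell_u$. A patch of $W$ is \emph{served} if it is rich, or if it is adjacent to a hub whose label lies in $W$. Define
\begin{equation}
F(\ell)=\sum_{u\in H}(y_u-\ell_u)^2+\sum_{v\notin H}\ \sum_{r:\,T_r(v)\text{ unserved}}r^2 .
\label{F}
\end{equation}
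Each term of $F$ depends on at most two labels, because a patch adjacent to three hubs is always served.

\begin{theorem}\label{local}
If $H$ is $t$-complete and $t\ge s$, then some labeling has $F(\ell)=O(t\cdot\opt)$.
\end{theorem}

Intuitively, a cell can be cut off from its optimal block only by a hub or by an outlier. A correctly labeled hub serves it, and completeness limits the number of cells that one outlier can cut off.

\noindent{\bf Proof 1:}
Take an optimal partition, with $K\le\opt$ blocks. In each block $B$ let $\theta_B$ be a data value of $B$ nearest to $\bar y_B$, and put $e_v=|y_v-\theta_B|$ for $v\in B$. Moving from $\bar y_B$ to $\theta_B$ adds $|B|(\theta_B-\bar y_B)^2$ to the squared error, which at most doubles it. So $E=\sum_v e_v^2\le2\,\opt$. Label each hub with the value $\theta_B$ of its block. The first sum in (\ref{F}) is then at most $E$.

Fix a scale $r$. Call a cell \emph{bad} if $e_v>r/2$ and \emph{good} otherwise, and let $n_r$ be the number of bad cells. Suppose that $v\in B$ is good, is not a hub, and has $T_r(v)$ unserved. Let $Q$ be the component containing $v$ of the good non-hub cells of $B$. The values in $Q$, and $\theta_B$, are within $r$ of $y_v$. Hence $Q\subseteq T_r(v)$ and $\theta_B\in W_r(v)$.

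If $Q=B$, then $|B|<s$ since $T_r(v)$ is poor. This case accounts for at most $sK$ cells $v$.

Otherwise some $u\in B\setminus Q$ is adjacent to $Q$. It is not a hub, for a hub would serve $T_r(v)$, so it is bad. Now $T_r(v)$ is a poor patch that contains $u$ or is adjacent to it, and its window is one of the three of scale $r$ containing $\theta_B$. By completeness each bad $u$ accounts for at most $3t$ cells $v$.

Including the bad cells themselves, at most $sK+(3t+1)n_r$ cells have $T_r(v)$ unserved. Finally $\sum_r r^2\le\frac43$, and
\[
\sum_r r^2n_r=\sum_v\ \sum_{r<2e_v}r^2\le\tfrac{16}{3}E .
\]
Thus $F(\ell)\le E+\frac43sK+\frac{16}3(3t+1)E=O(t\cdot\opt)$.

\medskip
To choose labels we use a theorem of Klein, Plotkin, Rao and Tardos \cite{kprt}. Given a directed graph with weighted arcs and $k$ pairs of nodes, one can remove arcs in polynomial time so that no pair lies in one strongly connected component, at a total weight within a factor $O(\log^2k)$ of the minimum. Apply this to the implication graph of a set of weighted clauses, each with at most two literals, on $k$ Boolean variables. It gives an assignment for which the weight of violated clauses is within $O(\log^2k)$ of the minimum.

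The algorithm is as follows. It applies when the adjacency graph is planar, and also when it has maximum degree $D\ge1$.

\begin{enumerate}
\item \emph{Hubs.} In the case of degree $D$, put $H=\emptyset$ and $t=Ds$. In the planar case, put $t=18Ls$ and start from $H=\emptyset$. While some cell $u$ violates $t$-completeness, add it to $H$.

\item \emph{Labels.} If there are hubs, find a labeling that minimizes $F$ to within a factor $O(\log^2N)$.

\item \emph{Seeds.} Go through the rich patches in order of increasing scale, keeping each one that is disjoint from those already kept. The seeds are the hubs and one cell from each kept patch. Put $z_v=\ell_v$ for hubs and $z_v=y_v$ for other cells. Each seed $x$ starts a block, whose \emph{level} is $z_x$.

\item \emph{Growth.} For $r=r_0,2r_0,\dots,8$, make three passes, one for each residue of $j$ modulo $3$ in (\ref{window}). In a pass, consider each such window $W$ and each component of the unassigned cells with values in $W$. If the component is adjacent to an assigned cell $x$ with $z_x\in W$, add it to the block of one such $x$.

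\item Make each remaining cell a block by itself.
\end{enumerate}

Run these steps for $s=1,\dots,N$. Return the cheapest result, or the partition into single cells if that is cheaper. Only windows containing a data value need to be examined.

\begin{theorem}\label{alg}
This deterministic polynomial algorithm returns a partition of cost
\[
O\big(\sqrt{\beta N\,\opt}\,\log^{3/2}N\big)
\]
if the adjacency graph is planar, and of cost $O(\sqrt{D\beta N\,\opt})$ if the graph has maximum degree $D$.
\end{theorem}

\noindent{\bf Proof 2:}
\emph{Step 1 gives a $t$-complete set with $|H|\le N/s$.} For degree $D$, at most $D$ patches of a window contain a given cell or are adjacent to it, so the empty set is $Ds$-complete. In the planar case consider
\[
\Phi=\sum_{\text{patches }T:\ |T|<s}|T|\,\min\{3,h(T)\},
\]
where $h(T)$ counts the hubs adjacent to $T$. Each cell lies in at most $3L$ patches, so $0\le\Phi\le9LN$.

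Suppose that $u$ is added because of the window $W$. Then $y_u\notin W$, since otherwise the only patch in question would be the one containing $u$, and a poor patch has fewer than $t$ cells. Patches not containing $u$ remain patches and lose no hubs. The poor patches of $W$ adjacent to $u$ each gain a hub, which adds more than $t$ to $\Phi$. The $3L$ patches containing $u$ are broken up, which removes at most $9Ls$. So $\Phi$ grows by at least $9Ls$, and there are at most $N/s$ additions.

\emph{Step 2 takes polynomial time.} Let $\zeta_1<\dots<\zeta_p$ be the distinct data values. For each hub $u$ introduce variables $X_{u,1},\dots,X_{u,p+1}$, with $X_{u,i}$ meaning $\ell_u\ge\zeta_i$. Clauses of prohibitive weight enforce $X_{u,1}$, $\neg X_{u,p+1}$ and $X_{u,i+1}\Rightarrow X_{u,i}$. The clause $\neg X_{u,i}\vee X_{u,i+1}$ fails exactly when $\ell_u=\zeta_i$, and we give it weight $(y_u-\zeta_i)^2$.

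The condition $\ell_u\in W$ is a conjunction of two literals. A poor patch with two hubs is therefore served when a formula $(a\wedge b)\vee(a'\wedge b')$ holds. This formula is the conjunction of $a\vee a'$, $a\vee b'$, $b\vee a'$ and $b\vee b'$. A poor patch with one hub gives two unit clauses, and one with no hub contributes a constant. For each pair $(v,r)$ with $T_r(v)$ poor, include these clauses with weight $r^2$. The violated weight, with the constant added, lies between $F$ and $4F$. So \cite{kprt} applies.

\emph{There are at most $4N/s$ seeds.} The kept patches are disjoint, so at most $N/s$ of them have $s$ or more cells. Suppose that $c$ of them are adjacent to three or more hubs, which can happen only in the planar case. Contracting each to a point gives, together with the hubs, a simple bipartite planar graph with $c+|H|$ vertices and at least $3c$ edges. Euler's formula gives $3c\le2(c+|H|)$, so $c\le2|H|$.

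\emph{Growth produces small errors.} Blocks stay connected throughout. The windows of one pass are disjoint, and different components of one window are not adjacent. So the cell $x$ in Step 4 was assigned before the pass began. A pass at scale $r$ therefore increases the greatest distance between an assigned $z_v$ and its block's level by at most $3r$. After the passes at scale $r$, this distance is at most $9(r+r/2+\cdots)=18r$.

For $v\notin H$, let $\rho_v$ be the least scale at which $T_r(v)$ is served, or $1$ if there is none. Suppose there is one. We claim that some path from $v$ to a seed has all its $z$-values within $5\rho_v$ of $y_v$. If the patch is served by a hub, go through the patch to that hub. If it is rich, it meets a kept patch of scale at most $\rho_v$, and we go through the two patches to the seed of the latter.

The $z$-values on this path lie in $W_{8\rho_v}(v)$. So $v$ is assigned no later than the pass for that window, and $y_v$ is within $144\rho_v$ of its level. A cell with no served scale is either within $144$ of its level or is a block by itself, at cost $1$. In every case $v$ costs $O(\rho_v^2)$.

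Either $\rho_v=r_0$ or the patch of $v$ at scale $\rho_v/2$ is unserved. Hence $\sum_v\rho_v^2\le Nr_0^2+4F(\ell)$. The hubs contribute the first sum in (\ref{F}). Replacing levels by block means can only lower the cost, so
\[
C({\bf P})\le4N/s+O(1+F(\ell)).
\]
By Theorem \ref{local} this is $O(N/s+\kappa s\cdot\opt)$, where $\kappa=\log^3N$ in the planar case and $\kappa=D$ in the other. If $N\ge\kappa\cdot\opt$, the choice $s=\lceil\sqrt{N/(\kappa\cdot\opt)}\,\rceil$ gives cost $O(\sqrt{\kappa N\,\opt})$. If not, single cells have cost $N\le\sqrt{\kappa N\,\opt}$.

\section{Reductions: The Limits of Approximation}

Throughout this section $\beta=1$. A hard instance in one dimension gives one in every higher dimension, on multiplying each cell by a fixed box.

\begin{theorem}\label{hard}
For every $\epsilon>0$ it is NP-hard to approximate $\opt$ within a factor
\begin{itemize}
\item[(a)] $N^{1-\epsilon}$ on plane arrays with unequal weights;
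\item[(b)] $N^{1/2-\epsilon}$ on Voronoi cells in the plane;
\item[(c)] $N^{1/2-\epsilon}$ on three-dimensional arrays;
\item[(d)] $N^{1/3-\epsilon}$ on plane arrays.
\end{itemize}
In (b) and (c), for every $0<\alpha<1$ and $0<\epsilon<(1-\alpha)/2$, it is NP-hard to distinguish $\opt\le N^\alpha$ from $\opt\ge N^{(1+\alpha)/2-\epsilon}$.
\end{theorem}

The cost of a given partition is a rational number computable in polynomial time. So (d) shows that deciding whether $\opt$ is at most a given number is NP-complete for every $d\ge2$.

The idea is to run $q$ blocks side by side along a strip. They cannot cross, so they keep a fixed order. The data require certain pairs of blocks to come close together, which is possible only if few blocks lie between them. Repeating the requirements many times makes failure expensive.

Twice we replace lattice points by tight clusters of sites. If every site is within $\eta$ of the center of its pixel, and every pixel has a site, then each Voronoi cell lies within $O(\eta)$ of its pixel. So for a small constant $\eta$, cells are adjacent only if their pixels touch, and two pixels with a common side still have adjacent cells.

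\noindent{\bf Proof 3:}
\emph{An ordering problem.} An instance has letters $1,\dots,q$ and constraints $(a,a',b)$, where $a\ne a'$ are letters and $7\le b<q$. Every letter occurs in a constraint. We claim that it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Yes:} some permutation $\pi$ has $|\pi(a)-\pi(a')|\le b$ for all constraints.
\item \emph{No:} no permutation has $|\pi(a)-\pi(a')|\le b+4$ for all constraints.
\end{itemize}

The bandwidth problem asks whether the $n$ vertices of a graph can be ordered so that the ends of each edge are at most $k$ places apart, for a given $k<n$. It is NP-complete \cite{papa}. Give each vertex eight letters. Constrain two letters of one vertex with $b=7$, and letters of adjacent vertices with $b=8k+7$. An order of bandwidth $k$ gives the Yes case.

Conversely, let $\pi$ satisfy all constraints with slack $4$, and order the vertices by their first letters. Take an edge $uv$ with $u$ earlier. Let $i$ be the first position of a letter of $u$, and $j$ the last position of a letter of $v$, so that $j-i\le8k+11$. A vertex earlier than $v$ starts by position $j-8$, and so ends by position $j+3$. Thus the letters of all vertices from $u$ to $v$ lie in $[i,j+3]$, which has at most $8k+15$ positions. There are at most $k+1$ such vertices, so the bandwidth is at most $k$. This proves the claim.

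\emph{The template.} We build a strip of pixels with $2q+2$ rows. Each pixel is \emph{open} or \emph{closed}.
\begin{itemize}
\item A \emph{gate} is one column, open exactly in rows $1,\dots,q$.
\item The \emph{station} for $(a,a',b)$ has $5q$ columns, open exactly in rows $1,\dots,2q+1$. Its pixels in row $q+1$ and columns $2q+1$ and $2q+1+b$ are \emph{posts}, with letters $a$ and $a'$ respectively.
\item A \emph{round} is a gate, then a station for each constraint, then another gate.
\end{itemize}
The template consists of $M$ rounds side by side. Its open pixels are connected, and so are its closed pixels.

In the Yes case there are $q$ disjoint open paths along the strip such that path $a$ contains every post with letter $a$. To construct them, let path $a$ enter and leave each station in row $\pi(a)$. Inside the station it climbs, in one column, to row $q+1+\pi(a)$, and later descends in one column. The paths are disjoint if they climb in distinct columns in order of decreasing $\pi$, and afterwards descend in distinct columns in order of increasing $\pi$.

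Consider the station for $(a,a',b)$. If $\pi(a)>\pi(a')$, let paths $a$ and $a'$ climb through their posts. The paths between them fit in the $b-1$ intervening columns, and the other climbs fit in columns $q+1,\dots,4q$. Use the last $q$ columns to descend. If $\pi(a)<\pi(a')$, climb in the first $q$ columns and descend through the posts in the same way.

Extend these paths to a spanning forest of the open pixels, with one tree for each letter.

\emph{The data.} Let $A\ge4$ be a perfect square. Closed cells have value $0$. Cells of a post with letter $a$ have value $\gamma+a\delta$, and other open cells have value $\gamma$. In (a)--(c) take $\gamma=2$ and $\delta=2/\sqrt A$. In (d) take $\gamma=2/\sqrt A$ and $\delta=2/A$. The cells are as follows.
\begin{itemize}
\item[(a)] Use the template, with weight $A$ on posts and $1$ elsewhere.
\item[(b)] Put a site at each pixel center. Replace the site of each post by $A$ sites on a short horizontal segment through that center. Cells of consecutive sites on a segment are adjacent.
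\item[(c)] Put $A-1$ more layers above the template. The voxels above a post belong to that post, and all other new voxels are closed.
\item[(d)] Send each open template pixel $(i,j)$ to the pixel $(4Ai,4Aj)$ of a larger array. Join the images of adjacent open pixels by straight open \emph{channels} one pixel wide. Enlarge each post to a square of side $2A+1$ with the same center. All other pixels, including a margin around the whole, are closed.
\end{itemize}
In every case the cells of a post have total weight at least $4/\delta^2$. Let $p$ denote a sufficiently large polynomial in the size of the ordering problem. Then
\begin{equation}
MA^g\le N\le pMA^g,
\label{size}
\end{equation}
where $g=0,1,1,2$ in cases (a)--(d).

\emph{In the Yes case, $\opt\le p(1+M/A)$.} In (a)--(c), make the cells of tree $a$ a block and fit the level $\gamma+a\delta$. Make the closed cells one more block. Only open cells outside posts are misfitted, each by a squared amount at most $4q^2/A$. Their number is $M$ times a polynomial independent of $A$, and the bound follows.

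In (d), take each channel that is not an edge of the forest and give its middle pixel to the closed cells. The remaining open cells form $q$ blocks, one for each tree. The closed cells in each face of the channel network are connected, and each middle pixel joins the faces on its two sides. A plane forest has only one face, so the closed cells and middle pixels form a single block, which we fit with level $0$. Up to polynomial factors there are $M$ middle pixels, each costing $\gamma^2=4/A$, and $MA$ other channel pixels, each costing at most $4q^2/A^2$. The bound follows again.

\emph{In the No case, $\opt\ge M/2$.} Suppose that a partition has cost less than $M/2$. Call a round \emph{spoiled} if it contains the leftmost or rightmost column of some block, or if its cells have total error at least $1$. The number of spoiled rounds is at most twice the cost, so we may fix an unspoiled round. Every block that meets it meets all of its columns.

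Give each block with mean at least $\gamma/2$ a letter $a$ for which $\gamma+a\delta$ is nearest to that mean. Other blocks get no letter. A post cell that is not in a block of its own letter differs from its block mean by at least $\delta/2$. Since the round is unspoiled, each of its posts has a cell in a block of its own letter.

A closed cell in a lettered block has error at least $\gamma^2/4$. We use this to find, within the round,
\begin{itemize}
\item[(i)] two columns, with all posts between them, each having at most $q$ cells in lettered blocks;
\item[(ii)] for each station $(a,a',b)$, a cycle between these columns that surrounds its two posts and has at most $2b+8$ cells in lettered blocks.
\end{itemize}
In (a)--(c), no closed cell of the round is in a lettered block. For (i) take the gates, including in (c) the voxels above them. For (ii) take the border of the rectangle of $3\times(b+3)$ template pixels around the two posts.

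In (d), fewer than $A$ closed cells of the round are in lettered blocks. The columns at distances $A+1,\dots,2A$ inward from a gate each have $q$ open cells. One of these $A$ columns has no closed cell in a lettered block, which gives (i). Likewise, consider the pixels at maximum-norm distance exactly $h$ from the segment joining the two post centers. For $h=A+1,\dots,2A$ they form $A$ disjoint cycles, each with $2b+4$ open cells. One of these gives (ii).

Each of the $q$ letters has a block meeting the round. By (i), each letter $a$ has exactly one such block $B_a$, and $B_a$ has exactly one cell in each of the two columns. The part of $B_a$ between the columns, inclusive, is therefore connected, since a path leaving it must return through the same cell.

These parts and the cycles of (ii) lie in a plane graph that has the two columns on its outer face. In (c) this graph consists of template pixels, with a path hanging from each post. Let $\pi(a)$ be the rank of $B_a$ among the lettered cells of the left column, counted upward.

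Suppose that $\pi(c)$ is strictly between $\pi(a)$ and $\pi(a')$. Then every path in the plane graph from $B_a$ to $B_{a'}$ meets $B_c$. Otherwise we could join the left cells of $B_a$ and $B_{a'}$ while avoiding a path from the left cell of $B_c$ to its right cell. That is impossible, because the four endpoints alternate around the outer face.

The cycle for $(a,a',b)$ meets both $B_a$ and $B_{a'}$, since each has cells inside and outside it. Each of its two arcs between these blocks meets every such $B_c$. So it has at least $2|\pi(a)-\pi(a')|$ cells in lettered blocks, and (ii) gives $|\pi(a)-\pi(a')|\le b+4$. This holds for all constraints, contrary to the No case.

\emph{The exponents.} Take $M=A=p^{2c}$ for a large constant $c$. The two cases differ by a factor of at least $A/(4p)$. By (\ref{size}) this exceeds $N^{1/(g+1)-\epsilon}$, which proves (a)--(d).

For the last statement, choose a rational $\alpha'$ slightly below $\alpha$. Take $M$ and $A$ to be large fixed even powers of $p$ with $M/A=(MA)^{\alpha'}$. Since $g=1$, the Yes case has $\opt\le2p(MA)^{\alpha'}\le N^\alpha$. The No case has $\opt\ge\frac12(N/p)^{(1+\alpha')/2}\ge N^{(1+\alpha)/2-\epsilon}$.

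\medskip
Planarity entered Theorem \ref{alg} only in bounding the number of disjoint patches adjacent to three hubs. In space there is no such bound, and the trivial factor $N$ is essentially the best possible.

\begin{theorem}\label{space}
For Voronoi cells in three dimensions and every $\epsilon>0$, it is NP-hard to approximate $\opt$ within a factor $N^{1-\epsilon}$.
\end{theorem}

\noindent{\bf Proof 4:}
Given $m$ subsets of $\{1,\dots,n\}$, it is NP-complete to decide whether the elements can be given signs so that every subset contains both signs \cite[problem SP4]{gj}.

Take a floor of pixels $(i,j)$ with $1\le i\le2n$ and $0\le j\le2$, under a box of small constant height. Over the center of pixel $(2e,0)$ put one site, for element $e$. Over every other center put a stack of $4mM+1$ sites, using the same equally spaced heights in all stacks. The stack cells form horizontal layers.

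Consecutive cells of a stack are adjacent. So are cells of one layer whose pixels share a side, and the cell of $e$ is adjacent to every cell over $(2e,1)$. Cells are not adjacent if their pixels do not touch, or if they are stack cells two or more layers apart.

To each subset $S$ and each sign, allot $M$ of the even layers. In each of these form a \emph{comb}, consisting of row $j=2$ and the cells $(2e,1)$ with $e\in S$. Give the comb the value $+1$ or $-1$, according to the sign. Element cells have value $0$. All other cells form the \emph{background}, which is connected and has value $2M$, where $M\ge2$. Apart from background, a comb is adjacent exactly to the elements of its subset.

If suitable signs exist, attach each comb to an adjacent element of the same sign. This gives $n$ blocks, each with squared error at most $1$, and one background block. So $\opt\le2n+1$.

Suppose that they do not exist, and take any partition. A block mixing background with other cells costs at least $(2M-1)^2/2\ge M$, so assume there is none. Give each element the sign of its block mean, counting zero as positive. Some subset $S$ receives only one sign. Each of its $M$ combs of the opposite sign either contains a whole block, or has a cell in the same block as an element of $S$. Such a cell has error at least $1$. Hence $\opt\ge M$.

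Since $N=O(nmM)$, it remains to take $M$ to be a large fixed power of $nm$.

\section{Applications}

The lower bounds carry over to the two Poisson likelihood fitness functions of \cite{bb6}. We again define cost as $\beta$ per block plus twice the loss of log-likelihood relative to the partition into single cells. For counts $c_v$ in equal bins, and for events whose Voronoi cells have areas $a_v$, the squared error of a block is then replaced by
\begin{equation}
2\sum_{v\in B}c_v\log\frac{c_v}{\bar c_B}
\qquad\mbox{and}\qquad
2\sum_{v\in B}\log\frac{\bar a_B}{a_v},
\label{poisson}
\end{equation}
respectively.

\begin{theorem}
For counts with $\beta=1$, it is NP-hard to approximate the least cost within $N^{1/3-\epsilon}$ on plane arrays, and within $N^{1/2-\epsilon}$ on three-dimensional arrays. For $N$ events in a rectangle, with $\beta$ part of the input, it is NP-hard to approximate it within $N^{1/3-\epsilon}$.
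\end{theorem}

\noindent{\bf Proof 5:}
Take the nonnegative data $y_v$ of case (c) or (d) above. Put $c_v=\Lambda^2+\Lambda y_v$, where the integer $\Lambda\ge\max y_v$ clears all denominators. By Taylor's theorem, $2[c\log(c/\mu)-c+\mu]=(c-\mu)^2/\xi$ for some $\xi$ between $c$ and $\mu$. With $c=c_v$ and $\mu=\bar c_B$ we have $\Lambda^2\le\xi\le2\Lambda^2$. So the first expression in (\ref{poisson}) is within a factor $2$ of the squared error, and the gap survives.

For events, start with one event at each pixel center in case (d), and displace the events by at most a small amount $\eta$. The side shared by two pixels moves, at its midpoint, by the mean of the two displacements normal to it, up to $O(\eta^2)$. The area of a cell changes by the sum of the outward motions of its sides, again up to $O(\eta^2)$.

Any motions of the interior sides can be produced, by solving for the displacements successively along rows and columns. Any area changes with sum zero arise from such motions, by routing them along a spanning tree. So for small $\tau$ we can arrange
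\[
a_v=1+\tau(y_v-\bar y)+O(\tau^2N^{O(1)}),
\]
where $\bar y$ is the overall mean, using $\eta=\tau N^{O(1)}$. Take $\beta=\tau^2$ and expand the logarithms in (\ref{poisson}). If $\tau$ is a sufficiently large negative power of $N$, the cost of every partition, divided by $\tau^2$, is within $1$ of its cost (\ref{cost}) with penalty $1$.

The displacement keeps all adjacencies of the array and adds at most one diagonal at each pixel corner. The Yes partition is still valid. The No argument also applies unchanged, since the graph is still plane and the columns and cycles used there still separate it.

\medskip
The hard instances have very small optimal cost. Measurement noise rules this out, and the algorithm then has a much better guarantee.

\begin{theorem}
Let the adjacency graph have maximum degree $D$. Let the data be an arbitrary signal plus independent Gaussian noise of variance $\sigma^2$, where $0<\sigma^2\le\beta$. With probability $1-e^{-\Omega(N)}$, the algorithm is within a factor $O(\sqrt\beta/\sigma)$ of the optimum. The constants depend only on $D$.
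\end{theorem}

For the customary penalty, of order $\sigma^2\log N$, this factor is $O(\sqrt{\log N})$.

\noindent{\bf Proof 6:}
Choose at least $N/(D+1)$ pairwise nonadjacent cells, and condition on all other values. Independently, each chosen cell differs from all its neighbors by at least $\sigma/(2D)$ with probability at least $1-1/\sqrt{2\pi}>1/2$. By Hoeffding's inequality at least a quarter of them do so, with probability $1-e^{-\Omega(N)}$.

In any partition such a cell is either a block by itself, at cost $\beta\ge\sigma^2$, or shares a block with a neighbor. In the second case the two errors sum to at least $\sigma^2/(8D^2)$. No error is counted more than $D$ times, so $\opt=\Omega(\sigma^2N)$. Now apply Theorem \ref{alg}.

\section{Conclusion}

Unless P${}={}$NP, the exact algorithm for an interval has no polynomial counterpart for connected blocks in the plane. For squared error with equal weights, one can instead reach the geometric mean of the optimal and trivial costs, up to logarithms, whenever the adjacency graph is planar or has bounded degree. For plane Voronoi cells and for voxel arrays, no polynomial algorithm improves this guarantee by a power of $N$.

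One entry of our table is not determined. For plane pixel arrays with equal weights we have shown only that the exponent is between $1/3$ and $1/2$. Our upper bounds are proved for squared error only, and we have not treated fitness functions obtained by marginalizing over the block level.

\end{document}
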